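# Divide-and-Conquer Bayesian Inference for Long Tests: The Statistical Error of LS-WASP in IRT Models with a Growing Number of Items

Claude

*Autonomous unpublished manuscript*

The location-scatter Wasserstein posterior (LS-WASP) algorithm splits $n$ examinees into $K$ subsets of size $s$ and merges the subset posteriors of the item parameters. Xu et al. (2024) bounded its squared Wasserstein distance from the full data posterior by $O_p(s^{-2})+O_p(n^{-3/2})$. Their bound requires a fixed number $J$ of items, $K=o(n^{1/2})$, and posteriors in a common location-scatter family. This study proves the bound $O(J/s^2)$ in expectation for unidimensional and multidimensional two-parameter logistic models. It needs no location-scatter assumption and allows $\max(J,K)\le n^{1-\kappa}$ for any fixed $\kappa\in(0,1)$. We assume complete responses, normal abilities, and compactly supported priors that are smooth near the truth. The test is either fixed and regular, or growing with each trait dominant on a positive fraction of the items. Under itemwise merging, each item has error $O_p(1/s)$, even when a subset has far fewer examinees than items. A test of identical items attains the rate $J/s^2$ when $J,K\to\infty$. Extrapolating the center over a fixed number of subset sizes, depending only on $\kappa$, lowers the bound to $O(J/(ns))$.

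Key words: item response theory, divide-and-conquer strategy, Wasserstein posterior, diverging number of items, bias correction.

Modern assessments are large in two ways: they have many examinees, and they increasingly have many items. Jewsbury et al. (2026), for example, describe an operational program with tens of thousands of items and hundreds of thousands of examinees per calibration period. Bayesian calibration of an item response theory (IRT) model is costly at this scale, so it is attractive to divide the examinees among processors. Each processor must then estimate every item parameter from a small share of the data. This raises the question of whether longer tests require larger subsets.

Several methods merge subset posteriors whose likelihoods have been raised to the power $K$ (Minsker et al., 2014). Srivastava et al. (2018) used their Wasserstein barycenter, called the Wasserstein posterior (WASP). For scalar linear functionals, Li et al. (2017) proved that its distance from the full data posterior is $o_p(s^{-1/2})$, and $o_p(n^{-1/2})$ when the subset maximum likelihood estimator is unbiased. Xue and Liang (2019) reported a squared error of order $s^{-2}$ for a recentered mixture. Srivastava and Xu (2021) introduced LS-WASP, which Shyamalkumar and Srivastava (2022) extended to generalized linear models. Xu et al. (2024) applied it to IRT models. Their main result, Theorem 2, compares the full data posterior $\pi$ with the merged posterior $\tilde\pi$:

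$$W_2^2(\pi,\tilde\pi)=O_p(s^{-2})+O_p(n^{-3/2}).\tag{1}$$

It assumes that the full and subset posteriors share a location-scatter family, which, as those authors note, is not exactly true in IRT models.

These comparisons with the full data posterior all keep the dimension fixed. In fixed dimension, a bias of order $1/s$ is also familiar from averaging point estimators (Zhang et al., 2013). When the dimension is comparable to $s$, however, averaging can lose first-order accuracy (Rosenblatt & Nadler, 2016).

Long tests bring a further difficulty. The marginal likelihood is nonconvex, its Hessian is dense, and its curvature vanishes in some directions as $J$ grows. The closest work on this problem is Cui and Xu (2026), who identified those directions and proved consistency and asymptotic normality of the marginal maximum likelihood estimator. Their models are more general than ours. Their error bounds contain a term of order at least $J^{-1/2}$, and their posterior approximation concerns abilities rather than item parameters.

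This study improves (1) in three ways, under the assumptions summarized in the abstract and stated in Sect. 3.1.

1. We prove $EW_2^2(\pi,\tilde\pi)\le CJ/s^2$ for $\max(J,K)\le n^{1-\kappa}$, without a location-scatter assumption. For fixed $J$ this removes the term $n^{-3/2}$. The main advance is that the error per item stays of order $1/s$ as $J$ grows, including when $J\gg s$.
2. We show that shifting the merged draws, using a fixed number of finer partitions, gives the bound $CJ/(ns)$. This is negligible relative to the posterior variance over the whole range of $K$.
3. We compute the limiting bias of the average discrimination in a long test of identical items. In that test, the unshifted algorithm has negligible error exactly when $K=o(n^{1/2})$.

Section 1 gives the models and Sect. 2 the algorithm. Section 3 states the assumptions and results, and Sect. 4 discusses their limits. The proofs are in the Appendix.

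## 1. Models

### 1.1. Unidimensional Two-Parameter Logistic Model

Let $y_{ij}\in\{0,1\}$ be the response of examinee $i$ to item $j$, and put $\psi(t)=\log(1+e^t)$. In the two-parameter logistic (2PL) model, the responses are independent given the ability $\theta_i\sim N(0,1)$, and $P(y_{ij}=1\mid\theta_i)=\psi'(a_j\theta_i-b_j)$. The usual difficulty parameter is $b_j/a_j$; see Remark 2.

### 1.2. Multidimensional Two-Parameter Logistic Model

The multidimensional (M2PL) model has $\theta_i\sim N(0,I_Q)$, with $Q$ fixed, and

$$P(y_{ij}=1\mid\theta_i)=\psi'\big(\eta_j^Tx(\theta_i)\big),\qquad \eta_j=(a_j^T,b_j)^T,\quad x(\theta)=(\theta^T,-1)^T.\tag{2}$$

As in Xu et al. (2024), rotations are fixed by $Q$ anchor items with logits $\theta_{i1},\dots,\theta_{iQ}$. Their responses belong to the response vector $y_i$, but they are not counted among the $J$ items. When $Q=1$ the anchor may be omitted, which gives the 2PL model. We write $\eta=(\eta_1,\dots,\eta_J)$, and $f(y\mid\eta)$ for the probability of $y$ with the ability integrated out.

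## 2. The LS-WASP Algorithm

### 2.1. Preliminaries

The distance $W_2(\sigma,\sigma')$ is the infimum of $(E|X-X'|^2)^{1/2}$ over couplings of $X\sim\sigma$ and $X'\sim\sigma'$, where $|\cdot|$ is the Euclidean norm. We write $\sigma^c$ for the centered law, $v+\sigma$ for its translate by $v$, and $\sigma^j$ for the marginal of item $j$. Put $d_B(\Sigma,\Sigma')=W_2(N(0,\Sigma),N(0,\Sigma'))$.

**Definition 1.** (Wasserstein barycenter) The barycenter of $\sigma_1,\dots,\sigma_K$ minimizes $\sum_kW_2^2(\cdot,\sigma_k)$. It exists and is unique for laws with densities and finite second moments (Agueh & Carlier, 2011).

We use three standard facts.

- **(W1)** $W_2^2(\sigma,\sigma')$ equals $W_2^2(\sigma^c,\sigma'^c)$ plus the squared distance between the means. It is convex under mixtures, and it is at least the sum of the squared distances between marginals on disjoint sets of coordinates.
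- **(W2)** Laws with covariances $\Sigma,\Sigma'$ are at distance at least $d_B(\Sigma,\Sigma')$ (Gelbrich, 1990).
- **(W3)** $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le\sqrt2\,d_B(\Sigma,\Sigma')$. Indeed, $d_B$ is the minimum of $\|\Sigma^{1/2}-O\Sigma'^{1/2}\|_F$ over orthogonal $O$ (Bhatia et al., 2019), and $A\mapsto(A^TA)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm (Araki & Yamagami, 1981).

### 2.2. The Algorithm within the IRT Framework

*Stage 1: Partitioning.* Split the examinees into subsets $\mathcal I_1,\dots,\mathcal I_K$ of size $s$.

*Stage 2: Parallel sampling.* With prior density $p$, the full and subset posteriors are

$$\pi(\eta)\propto p(\eta)\prod_{i=1}^nf(y_i\mid\eta),\qquad \pi_{(k)}(\eta)\propto p(\eta)\prod_{i\in\mathcal I_k}f(y_i\mid\eta)^{n/s}.\tag{3}$$

Let $\mu_{(k)}$ be the mean of $\pi_{(k)}$, and put $\tilde\mu=K^{-1}\sum_k\mu_{(k)}$.

*Stage 3: Merging.* Fix a partition of the coordinates of $\eta$ into groups. Let $\Sigma_{(k)}$ be the covariance of $\pi_{(k)}$ with the entries between different groups set to zero. Within each group, let $\tilde\Sigma$ minimize $\sum_kd_B^2(\cdot,\Sigma_{(k)})$; it can be computed by the iteration of Álvarez-Esteban et al. (2016). The LS-WASP is the equal mixture of the laws of

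$$\tilde\mu+\tilde\Sigma^{1/2}\Sigma_{(k)}^{-1/2}(X_k-\mu_{(k)}),\qquad X_k\sim\pi_{(k)}.\tag{4}$$

We call it *itemwise* if each group lies within one item, as in Xu et al. (2024). Below, $\tilde\pi$ denotes either an LS-WASP or the exact barycenter of the $\pi_{(k)}$.

*Stage 4 (optional): Extrapolating the center.* Fix $R\ge2$ with $R!$ dividing $s$. For $r=1,\dots,R$, split each subset into $r$ equal parts. Let $\tilde\mu^{[r]}$ be the average of the $rK$ posterior means, each computed with power $rK$. Define $\tilde\pi_R$ as the translate of $\tilde\pi$ with mean

$$\tilde\mu_R=\sum_{r=1}^R(-1)^{r-1}\binom Rr\tilde\mu^{[r]}.\tag{5}$$

This is the generalized jackknife (Schucany et al., 1971; Dhaene & Jochmans, 2015). Zhang et al. (2013) used a first-order correction of this kind for distributed point estimates.

**Remark 1.** Our results concern the distributions in (3), in which the marginal likelihood is powered. We make no claim about the stationary law or the Monte Carlo error of any particular sampler.

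## 3. Theoretical Properties

### 3.1. Assumptions

The test, the prior and $K$ may depend on $n$. The constants $c_0,C_0>0$ and $\kappa\in(0,1)$ do not.

**Assumption 1.** (Sampling) The pairs $(\theta_i,y_i)$ are independent draws from the model of Sect. 1 with parameter $\eta^*$. All responses are observed.

**Assumption 2.** (Prior) The prior is $\prod_jp_j(\eta_j)$ on $\Theta=\prod_j\Theta_j$. Each $\Theta_j\subset\{|\eta_j|\le C_0\}$ is compact and contains the ball of radius $c_0$ about $\eta_j^*$. On that ball, $\log p_j$ and its derivatives of each order are bounded uniformly in $j$ and $n$.

**Assumption 3.** (Test design) One of the following holds.

- **(F)** $J$, $\eta^*$ and the prior are fixed. No other point of $\Theta$ gives the same response distribution, and the Fisher information at $\eta^*$ is nonsingular.
- **(L)** $J\to\infty$, and there are disjoint item sets $S_1,\dots,S_Q$, each of size at least $c_0J$, such that $a_{jq}\ge c_0+\sum_{q'\ne q}|a_{jq'}|$ for all $j\in S_q$ and $\eta_j\in\Theta_j$.

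**Assumption 4.** (Subsets) $n=Ks$ and $\max(J,K)\le n^{1-\kappa}$. All partitions are chosen independently of the abilities and responses.

Assumption 2 covers truncated normal priors. Condition (F) is the usual regularity requirement for a fixed test. Condition (L) says that each trait is known to dominate a positive fraction of the items; in the 2PL model it holds whenever the prior keeps the discriminations above a positive constant. Under (L), $J$ may grow arbitrarily slowly, and nothing is assumed about the curvature or the modes of the likelihood. The abilities are unbounded in both cases.

Write $\|X\|_\nu=(E|X|^\nu)^{1/\nu}$. All bounds below hold for each fixed $\nu\ge2$ and all sufficiently large $n$. The constants $c,C$ may depend on $\nu$, $R$, $Q$ and the constants in the assumptions, and on the fixed model under (F). They do not depend on $n$, $K$, the item, or, under (L), $J$.

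### 3.2. Statistical Error

The analysis rests on a description of a single powered posterior.

**Proposition 1.** *Suppose Assumptions 1–4 hold. Let $cn^\kappa\le m\le n$, and let $\Pi_m$ be the posterior from $m$ examinees with likelihood power $n/m$. There are a deterministic vector $\eta^\circ$, a function $\varphi$ with $E\varphi(y)=0$, and a deterministic centered normal law $\Gamma$, none depending on $m$, and a random vector $\hat\eta$ determined by the $m$ pairs $(\theta_i,y_i)$, with the following properties.*

*(a) $\hat\eta=\eta^\circ+m^{-1}\sum_i\varphi(y_i)+\varrho$, where $\max_j\|\varrho_j\|_\nu\le C/m$.*

*(b) For each fixed $R\ge2$, $E\varrho_j=\sum_{l=1}^{R-1}\beta_j^{(l)}m^{-l}+O(m^{-R})$ uniformly in $j$. The coefficients are uniformly bounded and do not depend on $m$.*

*(c) The covariance of each $\Gamma^j$ has eigenvalues in $[c/n,C/n]$, and*

$$\|W_2(\Pi_m,\hat\eta+\Gamma)\|_\nu\le C\sqrt{\frac J{nm}},\qquad \max_j\|W_2(\Pi_m^j,\hat\eta_j+\Gamma^j)\|_\nu\le\frac C{\sqrt{nm}}.$$

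Taking $m=n$ shows that the posterior spread is of order $n^{-1/2}$ for one item and $(J/n)^{1/2}$ for the whole test. Put $\beta=\beta^{(1)}$. This deterministic vector does not depend on $K$, and its formula is (17).

**Theorem 1.** *If Assumptions 1–4 hold, then $\max_j|\beta_j|\le C$ and*

$$\Big\|W_2(\pi,\tilde\pi)-\frac{|\beta|}s\Big\|_\nu\le C\sqrt J\Big(\frac1{s^2}+\frac1{\sqrt{ns}}\Big).\tag{6}$$

*In particular,*

$$EW_2^2(\pi,\tilde\pi)\le\frac{CJ}{s^2}.\tag{7}$$

*For the itemwise LS-WASP, both bounds also hold for every item $j$, with $\pi^j,\tilde\pi^j,\beta_j$ in place of $\pi,\tilde\pi,\beta$ and with $J$ replaced by $1$.*

Under these assumptions, $K=o(n^{1/2})$ therefore makes the error negligible relative to the posterior spread, however fast $J$ grows within Assumption 4. For example, one may take $J\asymp n^{0.9}$ and $s\asymp n^{0.6}$. Since $\nu$ is arbitrary, the itemwise version also satisfies $\max_jW_2(\pi^j,\tilde\pi^j)=O_p(J^\epsilon/s)$ for every $\epsilon>0$.

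### 3.3. Statistical Error after Extrapolation

**Theorem 2.** *If Assumptions 1–4 hold, $R\ge2$ is fixed, and $R!$ divides $s$, then*

$$\|W_2(\pi,\tilde\pi_R)\|_\nu\le C\sqrt J\Big(\frac1{s^R}+\frac1{\sqrt{ns}}\Big).$$

*In particular, $EW_2^2(\pi,\tilde\pi_R)\le CJ/(ns)$ when $R\ge1/\kappa$. For the itemwise LS-WASP, both bounds hold for every item marginal with $J$ replaced by $1$.*

The bound $CJ/(ns)$ is smaller than (7) by a factor of order $K$.

### 3.4. Sharpness

For $a>0$ and $\theta\sim N(0,1)$, put $w_0=E\psi''(a\theta)$ and $w_2=E[\theta^2\psi''(a\theta)]$.

**Theorem 3.** *Consider the 2PL model without an anchor, with $\eta_j^*=(a,0)^T$ for all $j$ and a fixed $a>0$. Suppose Assumptions 1–4 hold with (L) and $S_1=\{1,\dots,J\}$. Then the average of the discrimination components of $\beta_1,\dots,\beta_J$ converges to*

$$B(a)=a\Big(\frac54+\frac{2w_0}{w_2}\Big).$$

*If $K\to\infty$, then $W_2(\pi,\tilde\pi)\ge\{B(a)-o_p(1)\}\sqrt J/s$. In this model, $W_2(\pi,\tilde\pi)=o_p(\sqrt{J/n})$ if and only if $K=o(n^{1/2})$.*

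Thus the order in (7) cannot be improved under Assumptions 1–4 when $J,K\to\infty$.

## 4. Discussion

Under our assumptions, the subset size that LS-WASP needs is governed by the number of examinees and not by the number of items. The reason is that, once the ability scale is fixed, any two items interact with strength only $O(1/J)$. The ability scale then behaves like one additional item.

Several limitations remain. First, we assume complete responses, a correctly specified normal ability distribution and compactly supported priors, so sparse adaptive designs are not covered. Second, the constants are not explicit, and we report no simulations. Third, the lower bound is proved for one family of tests, and we do not claim that the rate in Theorem 2 is optimal.

## Appendix: Proofs

### A.1. Conventions and Linked Coordinates

Throughout, $m$ is as in Proposition 1. Vectors and arrays are divided into blocks of bounded dimension, and $\|u\|_\infty=\max_j|u_j|$. For a random vector, $u=\mathcal O(\epsilon)$ means that $\max_j\|u_j\|_\nu\le C_\nu\epsilon$ for every $\nu$. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

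An *envelope* $\Lambda$ is a nonnegative function of one pair $(\theta,y)$ whose moments are each bounded uniformly in $n$. Sums, products and positive powers of envelopes are envelopes, as is $e^{C|\theta|}$. By the Marcinkiewicz–Zygmund inequality, a centered average of $m$ independent copies of a variable bounded by an envelope is $\mathcal O(m^{-1/2})$. By Markov's inequality, polynomially many such averages are all at most $m^{-1/3}$ in size on an overwhelming event. In particular, the average of an envelope is at most $C$ on such an event.

Put $t_j^*=\eta_j^{*T}x(\theta)$ and $e_j=y_j-\psi'(t_j^*)$. With $\#$ counting distinct indices, define weights that satisfy

$$\omega(j_1,\dots,j_r)=J^{1-\#\{j_1,\dots,j_r\}},\qquad \sum_l\omega(j_1,\dots,j_r,l)\le C_r\,\omega(j_1,\dots,j_r).\tag{8}$$

We also use the following fact. If a density on $\mathbb R^Q$ is proportional to $e^{-U}$ with $\nabla^2U\succeq cI$, then the displacement $Z$ from its mode has bounded moments. Indeed, integration by parts gives $cE|Z|^{k+2}\le E[|Z|^kZ\cdot\nabla U]=(Q+k)E|Z|^k$.

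*Coordinates under (L).* If $z_q$ is a coordinate of $z\in\mathbb R^Q$ of largest absolute value, then

$$\operatorname{sign}(z_q)\,a_j^Tz\ge c|z|\qquad(j\in S_q,\ \eta\in\Theta).\tag{9}$$

Let row $q$ of $\bar A(\eta)$ be the average of $a_j^T$ over $S_q$, and define $\bar b(\eta)$ likewise. By (9), $\bar A$ and its inverse are bounded on $\Theta$. Set

$$G=\bar A(\eta^*)^{-1}\bar A(\eta),\quad g=\bar A(\eta^*)^{-1}\{\bar b(\eta^*)-\bar b(\eta)\},\quad \alpha_j=G^{-T}a_j,\quad \gamma_j=b_j+\alpha_j^Tg.$$

This is mean/mean linking (Loyd & Hoover, 1980) to the true scale, used only in the proofs. Cui and Xu (2026) also remove the flat directions by a constraint involving the true parameter.

Write $\xi_0=(G,g)$ and $\xi_j=(\alpha_j,\gamma_j)$. The truth becomes $\xi_0^*=(I,0)$ and $\xi_j^*=\eta_j^*$, and

$$\xi\in\xi^*+\mathbb V,\qquad \mathbb V=\Big\{u:\sum_{j\in S_q}u_j=0\text{ for all }q\Big\}.$$

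The inverse map is $\eta_j=\Phi_j(\xi)=(G^T\alpha_j,\ \gamma_j-\alpha_j^Tg)$. Its Jacobian on $\xi^*+\mathbb V$ is a constant times $|\det G|^{J-Q}$. To see this, note that the $Q$ group means of $\eta$ are an invertible affine function of $\xi_0$. Given $\xi_0$, each of the other $J-Q$ blocks (within-group contrasts and ungrouped items) undergoes a linear map of determinant $\det G$.

Let $\vartheta=Gz+g$ be the linked value of an ability $z$. For $j\ge1$, put

$$\lambda_j(\xi_j,\vartheta)=\psi(\xi_j^Tx(\vartheta))-y_j\xi_j^Tx(\vartheta).$$

Let $e^{-\lambda_0(\xi_0,\vartheta)}$ be the $N(g,GG^T)$ density at $\vartheta$ times the likelihood of the anchors at $G^{-1}(\vartheta-g)$. For every $\xi$ with invertible $G$, whether or not it lies in $\xi^*+\mathbb V$,

$$\ell(\xi):=-\log f(y\mid\Phi(\xi))=-\log\int e^{-U(\vartheta)}d\vartheta,\qquad U=\sum_{j=0}^J\lambda_j.$$

Let $\mathsf E$ denote expectation under the ability posterior, whose density is proportional to $e^{-U}$. Set $\delta=J^{-\kappa/20}$.

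*Coordinates under (F).* Take $\xi=\eta$, let $\Phi$ be the identity and $\mathbb V$ the whole space, and set $\delta=n^{-\kappa/20}$.

In both cases, let $\mathcal B=\{\|\xi-\xi^*\|_\infty\le\delta\}$, let $P$ be the orthogonal projection onto $\mathbb V$, and put $L_m=m^{-1}\sum_i\ell_i$. Both $J/n$ and $m^{-1/3}$ are $o(\delta^2)$.

### A.2. Derivatives of the Marginal Likelihood

**Lemma 1.** *For each $r\ge1$ there is an envelope $\Lambda$ such that $\sup_{\mathcal B}|\partial_{j_1}\cdots\partial_{j_r}\ell|\le\Lambda\,\omega(j_1,\dots,j_r)$ for all indices, where $\partial_j$ differentiates in block $j$.*

*Proof.* Under (F), $\ell$ is smooth and there are finitely many response patterns. Assume (L). All bounds below are uniform on $\mathcal B$. By (9) and $\psi''(t)\ge e^{-|t|}/4$,

$$\nabla^2U(\vartheta)\succeq c\,(1+Je^{-C|\vartheta|})I.\tag{10}$$

The derivatives of $U/J$ in $\vartheta$ of each order at least two are bounded.

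Call a function of $\vartheta$ *tame* if it and each of its derivatives has a bound of the form $\Lambda(1+|\vartheta|)^C$. All $\xi$-derivatives of the $\lambda_j$ are tame, uniformly in $j$. We claim that the joint cumulants of tame functions under $\mathsf E$ satisfy

$$|\operatorname{cum}(h_1,\dots,h_k)|\le\Lambda J^{1-k}.\tag{11}$$

Let $\hat\vartheta$ minimize $U$. At the true ability,

$$|\nabla U(\theta)|\le CJ\delta(1+|\theta|)+\Big|\sum_je_ja_j^*\Big|\le J\delta\Lambda_1,$$

because $J^{-1/2}|\sum_je_ja_j^*|$ is an envelope by Hoeffding's inequality, and $\delta\ge J^{-1/2}$. On the unit ball about $\theta$, (10) gives $\nabla^2U\succeq(J/\Lambda_2)I$ with $\Lambda_2=Ce^{C|\theta|}$.

Suppose first that $\delta\Lambda_1\Lambda_2\ge1$. Then $J\le(\Lambda_1\Lambda_2)^{20/\kappa}$, so $J$ and $|\hat\vartheta|\le|\theta|+C|\nabla U(\theta)|$ are bounded by envelopes. The same is then true of all moments of tame functions, and (11) follows by absorbing $J^{k-1}$ into $\Lambda$.

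Otherwise the outward derivative of $U$ is positive on the unit sphere about $\theta$, so $|\hat\vartheta-\theta|\le1$. Moments of tame functions are again bounded by envelopes. Put $\vartheta_t=\hat\vartheta+t(\vartheta-\hat\vartheta)$ and $M(\vartheta)=\int_0^1\nabla^2U(\vartheta_t)\,dt$. Then

$$\nabla U=M(\vartheta-\hat\vartheta),\qquad M\succeq cJe^{-C|\theta|}(1+|\vartheta-\hat\vartheta|)^{-1}I.$$

Since $M/J$ has bounded derivatives, $JM^{-1}$ is tame. For tame $h$, the vector field $v=JM^{-1}\int_0^1\nabla h(\vartheta_t)\,dt$ is therefore tame, and $v\cdot\nabla U=J\{h-h(\hat\vartheta)\}$.

Let $\mathcal X=\exp(\mathrm i\sum_{l\le k}\tau_lh_l)$ with real $\tau_l$. Integration by parts gives

$$\mathsf E[(v\cdot\nabla U-\operatorname{div}v)\mathcal X]=\sum_l\mathrm i\tau_l\,\mathsf E[(v\cdot\nabla h_l)\mathcal X].$$

Divide by $\mathsf E\mathcal X$ and differentiate once in each $\tau_l$ at zero. For $k\ge1$ this yields

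$$J\operatorname{cum}(h,h_1,\dots,h_k)=\operatorname{cum}(\operatorname{div}v,h_1,\dots,h_k)+\sum_l\operatorname{cum}(h_1,\dots,v\cdot\nabla h_l,\dots,h_k).$$

Identities of this type are the Schwinger–Dyson equations of random matrix theory (e.g., Borot & Guionnet, 2013). Each use gains a factor $1/J$, preserves tameness, and lowers the order by at most one. Applying it $k-1$ times to a cumulant of order $k$ proves (11).

Finally, a derivative of $-\ell$ is a sum, over partitions of the differentiations, of joint cumulants of the corresponding derivatives of $-U$. Mixed derivatives of $U$ in different blocks vanish. Every nonzero cumulant thus has order at least $\#\{j_1,\dots,j_r\}$, and (11) gives the lemma. ∎

### A.3. The Information Matrix

Let $H^*=E\nabla^2\ell(\xi^*)$.

**Lemma 2.** *Let $H$ be symmetric with $|H_{jl}-H^*_{jl}|\le C\delta\,\omega(j,l)$. Then $c|u|^2\le u^THu\le C|u|^2$ on $\mathbb V$, and $T_t=e^{-tPHP}P$ satisfies*

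$$\max_j\sum_l|(T_t)_{jl}|\le Ce^{-ct}.$$

*Hence $H^-=\int_0^\infty T_t\,dt$, which inverts $PHP$ on $\mathbb V$, has bounded absolute row sums.*

*Proof.* Under (F) this is immediate, so assume (L). The identity of Louis (1982) gives

$$u^TH^*u=\sum_{j\ge0}u_j^TD_ju_j-E\operatorname{Var}(h\mid y),\qquad h=\sum_{j\ge0}u_j^T\partial_j\lambda_j(\xi_j^*,\theta),$$

where $D_j=E\partial_j^2\lambda_j(\xi_j^*,\theta)$. By (11), $H^*$ differs from $D=\operatorname{diag}(D_j)$ by a matrix whose blocks are $O(1/J)$.

For $j\ge1$, $D_j=E[\psi''(t_j^*)xx^T]$ lies between $cI$ and $CI$. The fixed matrix $D_0$ is the Fisher information of $\xi_0$ when the linked ability and the anchors are observed. In a direction $(\dot G,\dot g)$, with $\dot\theta=\dot G\theta+\dot g$, its score is

$$\theta^T\dot\theta-\operatorname{tr}\dot G-\sum_q\{y_q^{\rm anchor}-\psi'(\theta_q)\}\dot\theta_q.$$

With anchors, this vanishes almost surely only if $\dot\theta\equiv0$. Without them, $Q=1$ and the score is $\dot G(\theta^2-1)+\dot g\theta$. In both cases $D_0\succ0$.

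Put $v_j=u_j^Tx(\theta)$ and $\psi_j''=\psi''(t_j^*)$, and define

$$A=\sum_{j\ge1}\psi_j''a_j^*a_j^{*T},\qquad \bar v=\sum_{j\ge1}\psi_j''v_ja_j^*.$$

The Brascamp–Lieb (1976) inequality bounds the variance of $h$ under a density proportional to $e^{-U}$, with $\nabla^2U\succ0$, by the mean of $\nabla h^T(\nabla^2U)^{-1}\nabla h$. Since $\nabla^2U\succeq A$, we obtain $E\operatorname{Var}(h\mid y)\le E[\nabla h^TA^{-1}\nabla h]$.

Here $\nabla h=\bar v+\varepsilon$, where $\varepsilon=\nabla_\theta(u_0^T\partial_0\lambda_0)-\sum_{j\ge1}e_ju_j^a$ and $u_j^a$ is the slope part of $u_j$. Conditional independence gives $E(|\varepsilon|^2\mid\theta)\le C(1+|\theta|^2)|u|^2$, and (9) gives $\|A^{-1}\|\le Ce^{C|\theta|}/J$. Hence $E[\varepsilon^TA^{-1}\varepsilon]\le C|u|^2/J$. By weighted least squares,

$$\bar v^TA^{-1}\bar v=\sum_{j\ge1}\psi_j''v_j^2-\min_z\sum_{j\ge1}\psi_j''(v_j-a_j^{*T}z)^2.$$

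Bounding the cross term by Cauchy–Schwarz gives

$$u^TH^*u\ge u_0^TD_0u_0+E\min_z\sum_{j\ge1}\psi_j''(v_j-a_j^{*T}z)^2-CJ^{-1/2}|u|^2.$$

For $u\in\mathbb V$, the residuals $r_j=v_j-a_j^{*T}z$ have group means $-\bar A(\eta^*)z$. Thus $J|z|^2\le C\sum r_j^2$, and so $\sum v_j^2\le C\sum r_j^2$. On $\{|\theta|\le1\}$ we have $\psi_j''\ge c$, and $E[v_j^2;|\theta|\le1]\ge c|u_j|^2$. Therefore $u^TH^*u\ge c|u|^2$. By (8), $\|H^*\|\le C$ and $\|H-H^*\|\le C\delta$, which proves the first assertion.

Let $D'$ be $D$ plus the diagonal blocks of $H-H^*$, so $D'\succeq cI$. The blocks of $I-P$ are $O(1/J)$, and hence so are those of $D'-PH=(D'-H)+(I-P)H$. For $\|v\|_\infty\le1$, the vector $u(t)=T_tv$ satisfies $\|u(0)\|_\infty\le C$, $|u(t)|\le C\sqrt Je^{-ct}$, and

$$\dot u=-D'u+(D'-PH)u,\qquad \|(D'-PH)u\|_\infty\le C|u|/\sqrt J\le Ce^{-ct}.$$

Variation of constants in each block gives $\|u(t)\|_\infty\le C(1+t)e^{-ct}$. Since the blocks have bounded dimension, the row-sum bound follows after decreasing $c$. ∎

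### A.4. Localization of the Powered Posterior

**Lemma 3.** *On an overwhelming event, $\Pi_m(\|\xi-\xi^*\|_\infty>\delta/2)\le e^{-\sqrt n}$.*

*Proof.* We show that, on an overwhelming event, every $\eta\in\Theta$ with $\|\xi-\xi^*\|_\infty>\delta/2$ admits a point $\xi'$ such that

$$\|\xi'-\xi^*\|_\infty\le\delta/2,\qquad L_m(\xi)\ge L_m(\xi')+c\delta^2.\tag{12}$$

The point $\xi'$ need not lie in $\xi^*+\mathbb V$.

To see that this suffices, move each item block of $\xi'$ within distance $1/n$. The image of this set under $\Phi$ has prior mass at least $e^{-CJ\log n}$. By Lemma 1, $L_m\le L_m(\xi')+CJ/n$ on it. The density of $\Pi_m$ with respect to the prior is therefore at most $\exp(-cn\delta^2+CJ\log n)$ at $\eta$. This is at most $e^{-\sqrt n}$, because $n\delta^2\ge n^{1-\kappa/10}$ and $J\le n^{1-\kappa}$.

Under (F), compactness, identifiability and nonsingular information give $E\ell(\xi)-E\ell(\xi^*)\ge c|\xi-\xi^*|^2$. Concentration of the finitely many pattern frequencies gives $\sup_\Theta|L_m-E\ell|\le Cm^{-1/3}$. So (12) holds with $\xi'=\xi^*$.

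Under (L), take $\xi'=\xi^*$ if $L_m(\xi)\ge L_m(\xi^*)+1$. The remaining points are handled in three steps.

*Step 1: A uniform moment bound.* Count the correct responses and the incorrect responses within each $S_q$, and let $N$ be the smallest of these $2Q$ counts. Given $\theta$, each count stochastically dominates a binomial variable $Y$ with $k=\lceil c_0J\rceil$ trials and success probability $\tau=ce^{-C|\theta|}$. For integer $\nu$,

$$E(1+Y)^{-\nu}\le\nu!\,E\{(Y+1)\cdots(Y+\nu)\}^{-1}\le\nu!\,(k\tau)^{-\nu}.$$

Hence $J/(1+N)$ is an envelope.

For any ability $z$ on the original scale, (9) shows that at least $N$ items have negative log-likelihood at least $c|z|-C$. All the other item losses are nonnegative. Comparison with $z=0$ shows that the posterior mode $\hat z$ satisfies $|\hat z|^2/2+cN|\hat z|\le CJ$, so $|\hat z|\le CJ/(1+N)$. The ability posterior is strongly log-concave and $(G,g)$ is bounded. It follows that $\sup_{\eta\in\Theta}\mathsf E|\vartheta|^\nu$ is bounded by an envelope for every $\nu$.

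*Step 2: The linked abilities are accurate on average.* This step adapts the low-rank argument of Davenport et al. (2014) and Chen et al. (2019). By Bayes' formula, $\ell$ is the posterior mean of the conditional negative log-likelihood plus a Kullback–Leibler divergence. This gives the first inequality below. Integrating over the ball of radius $1/J$ about $\theta$ gives the second:

$$\ell(\xi)\ge\mathsf E\sum_{j\ge1}\lambda_j(\xi_j,\vartheta),\qquad \ell(\xi^*)\le\sum_{j\ge1}\lambda_j(\xi_j^*,\theta)+C(\log J+|\theta|^2).$$

Put $d_{ij}=\xi_j^Tx(\vartheta)-t_{ij}^*$, and write $\langle\cdot\rangle=(mJ)^{-1}\sum_i\sum_{j\ge1}\mathsf E_i(\cdot)$. The difference between the two item losses above is $\mathcal D_{ij}-e_{ij}d_{ij}$, where

$$\mathcal D=\psi(t^*+d)-\psi(t^*)-\psi'(t^*)d\ge c\,e^{-|t^*|}\frac{d^2}{1+|d|}.$$

Since $L_m(\xi)<L_m(\xi^*)+1$, we obtain $\langle\mathcal D\rangle\le\langle ed\rangle+C(\log J)/J$.

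The matrix $(\mathsf E_id_{ij})$ has rank at most $2(Q+1)$. By Step 1, its Frobenius norm is at most $C\sqrt{mJ}$, uniformly on $\Theta$, on an overwhelming event. Given the abilities, $(e_{ij})$ has independent, centered, bounded entries. Its operator norm is therefore at most $C(\sqrt m+\sqrt J)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5).

Put $\rho=m^{-1/2}+J^{-1/2}$. Duality of the operator and nuclear norms gives $|\langle ed\rangle|\le C\rho$, and so $\langle\mathcal D\rangle\le C\rho$. By Cauchy–Schwarz and Step 1,

$$\langle d^2\rangle^2\le C\langle\mathcal D\rangle\,\langle e^{|t^*|}d^2(1+|d|)\rangle\le C\rho.$$

Because $\xi\in\xi^*+\mathbb V$, the group means of $(d_{ij})_j$ form the vector $\bar A(\eta^*)(\vartheta-\theta_i)$. Therefore

$$m^{-1}\sum_i\mathsf E_i|\vartheta-\theta_i|^2\le C\rho^{1/2}.\tag{13}$$

*Step 3: Resetting the inaccurate blocks.* As $\eta$ ranges over $\Theta$, the item blocks $\xi_j$ stay in a fixed ball. The block $\xi_0$ stays in a fixed compact set on which $G$ is invertible, and positive if $Q=1$. For $\zeta$ in the relevant set,

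$$E\lambda_j(\zeta,\theta)-E\lambda_j(\xi_j^*,\theta)\ge c|\zeta-\xi_j^*|^2.$$

For $j\ge1$ this is uniform strong convexity. For $j=0$ it follows from compactness, $D_0\succ0$, and identifiability of $\xi_0$. The anchors identify $\xi_0$, and so does the law $N(g,G^2)$ when $Q=1$.

The $\vartheta$-gradient of each $\lambda_j(\zeta,\cdot)$ is at most $C(1+|\vartheta|)$. We may thus replace $\vartheta$ by $\theta_i$ using (13), and then apply concentration on a net of mesh $1/n$ in $\zeta$. Uniformly in $j$ and $\zeta$, this gives

$$\Big|m^{-1}\sum_i\mathsf E_i\lambda_{ij}(\zeta,\vartheta)-E\lambda_j(\zeta,\theta)\Big|\le C\rho^{1/4}+Cm^{-1/3}=o(\delta^2).$$

The last equality holds because $m\ge cJ^\kappa$, so $\rho^{1/4}\le CJ^{-\kappa/8}$, whereas $\delta^2=J^{-\kappa/10}$.

Form $\xi'$ by resetting to $\xi_j^*$ every block with $|\xi_j-\xi_j^*|>\delta/2$. Jensen's inequality, used as in the EM algorithm (Dempster et al., 1977), gives

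$$L_m(\xi)-L_m(\xi')\ge m^{-1}\sum_i\sum_{j\ge0}\mathsf E_i\{\lambda_{ij}(\xi_j,\vartheta)-\lambda_{ij}(\xi_j',\vartheta)\}.$$

Unchanged blocks contribute zero, and each reset block contributes at least $c\delta^2$. This proves (12). ∎

### A.5. A Coupling Inequality

The next lemma is the interpolation argument of Otto and Villani (2000), applied to seminorms; see also Ledoux et al. (2015). Related dimension-free bounds for marginals appear in Chen et al. (2024) and Cui et al. (2024).

**Lemma 4.** *Let $\sigma=N(v,(nA)^{-1})$ on a Euclidean space, with $A\succ0$. Let $h\sigma$ be a probability law, where $h$ is continuously differentiable with compact support. There is one coupling of $X\sim h\sigma$ and $Y\sim\sigma$ such that, for every seminorm $\mathcal N$ and every $\nu\ge1$,*

$$\|\mathcal N(X-Y)\|_\nu\le\frac1n\int_0^\infty\|\mathcal N(e^{-tA}\nabla\log h(X))\|_\nu\,dt.$$

*Proof.* Start the diffusion $dX_t=-A(X_t-v)dt+\sqrt{2/n}\,dB_t$ from $h\sigma$. Its semigroup $\mathcal P_t$ is reversible for $\sigma$ and satisfies $\nabla\mathcal P_th=e^{-tA}\mathcal P_t\nabla h$. The laws $(\mathcal P_th)\sigma$ of $X_t$ solve the continuity equation with velocity

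$$-n^{-1}\nabla\log\mathcal P_th(z)=-n^{-1}E[e^{-tA}\nabla\log h(X_0)\mid X_t=z].$$

For $t\in[\epsilon,1/\epsilon]$ this field is uniformly Lipschitz, since the law of $X_t$ is a Gaussian convolution of a compactly supported law. Its flow therefore transports the law at time $\epsilon$ to the law at time $1/\epsilon$ (Ambrosio et al., 2008, Sect. 8.1). Minkowski's and Jensen's inequalities give the stated bound for this coupling. Let $\epsilon\to0$ along a weakly convergent subsequence of couplings. All the bounds persist by lower semicontinuity. ∎

### A.6. Proof of Proposition 1

*The center.* On $\mathcal B\cap(\xi^*+\mathbb V)$, the density of $\Pi_m$ is proportional to $e^{-nF}$, where

$$F=L_m+V/n,\qquad V(\xi)=-\sum_j\log p_j(\Phi_j(\xi))-(J-Q)\log|\det G|.$$

The determinant is absent under (F). Since $\Phi_j$ depends only on $(\xi_0,\xi_j)$, the derivatives of $V/n$ on $\mathcal B$ are at most $C(J/n)\omega$.

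Put $\bar F=EF$, which does not depend on $m$. By Lemmas 1 and 2, the map $\xi\mapsto\xi-(H^*)^-\nabla\bar F(\xi)$ has Lipschitz constant $C\delta$ in $\|\cdot\|_\infty$ on $\mathcal B\cap(\xi^*+\mathbb V)$. It moves $\xi^*$ by $O(J/n)=o(\delta)$, because $E\nabla\ell(\xi^*)=0$. It therefore has a fixed point $\xi^\circ$, with

$$P\nabla\bar F(\xi^\circ)=0,\qquad \|\xi^\circ-\xi^*\|_\infty\le CJ/n.$$

Set $H=\nabla^2\bar F(\xi^\circ)$, to which Lemma 2 applies, and $\Xi_r=\nabla^r(F-\bar F)(\xi^\circ)$. Each entry of $\Xi_r$, divided by its weight $\omega$, is a centered average of variables bounded by envelopes. We call these the *normalized entries*.

Let $\mathcal E$ be an overwhelming event on which Lemma 3 holds, the normalized entries of $\Xi_1$ and $\Xi_2$ are at most $m^{-1/3}$ in size, and the average third-derivative envelope is at most $C$. On $\mathcal E$, for $\xi\in\mathcal B$,

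$$|(\nabla^2F(\xi)-H)_{jl}|\le|(\Xi_2)_{jl}|+C\sum_k\omega(j,l,k)|\xi_k-\xi_k^\circ|\le C\delta\,\omega(j,l).\tag{14}$$

The same contraction argument, applied to $\xi\mapsto\xi-H^-\nabla F(\xi)$, gives $\hat\xi\in\mathcal B\cap(\xi^*+\mathbb V)$ with $P\nabla F(\hat\xi)=0$. Off $\mathcal E$, put $\hat\xi=\xi^\circ$. Define

$$\Delta=\hat\xi-\xi^\circ,\quad \hat\eta=\Phi(\hat\xi),\quad \eta^\circ=\Phi(\xi^\circ),\quad \varphi=-\Phi'(\xi^\circ)H^-\{\nabla\ell(\xi^\circ)-E\nabla\ell(\xi^\circ)\}.$$

*Parts (a) and (b).* On $\mathcal E$ we have $\Delta=-H^-\{\Xi_1+(\bar H-H)\Delta\}$, where $\bar H$ averages $\nabla^2F$ between $\xi^\circ$ and $\hat\xi$. By (14) and Lemma 2,

$$\max_j\|\Delta_j\|_\nu\le C_\nu m^{-1/2}+C\delta\max_j\|\Delta_j\|_\nu.$$

Hence $\Delta=\mathcal O(m^{-1/2})$. Take $d=2R$ and define

$$\Psi(u)=-H^-\Big\{\Xi_1+\Xi_2u+\sum_{r=2}^d\frac1{r!}\big(\nabla^{r+1}\bar F(\xi^\circ)+\Xi_{r+1}\big)[u^{\otimes r}]\Big\}.$$

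Taylor's theorem, Lemma 1, (8) and Hölder's inequality give $\Delta=\Psi(\Delta)+\mathcal O(m^{-(d+1)/2})$. The contribution of $\mathcal E^c$ is smaller than any power of $n^{-1}$.

Similarly, if $u,u'=\mathcal O(m^{-1/2})$ and $u-u'=\mathcal O(\epsilon)$, then $\Psi(u)-\Psi(u')=\mathcal O(m^{-1/2}\epsilon)$. By induction, the iterates of $\Psi$ satisfy

$$\Delta=\Psi^k(0)+\mathcal O(m^{-(k+1)/2}),\qquad k\le d.\tag{15}$$

The case $k=1$, with a Taylor expansion of $\Phi_j$, proves (a).

The case $k=d$ shows that each coordinate of $\hat\eta_j-\eta_j^\circ$ is, up to $\mathcal O(m^{-R})$, a polynomial without constant term in the normalized entries. Its coefficients do not depend on $m$. By (8) and Lemma 2, its degree and the sum of its absolute coefficients are bounded.

Expand a product of $k$ centered averages according to which examinee indices coincide. Patterns in which some index occurs only once have mean zero. A pattern with $l\le k/2$ distinct indices contributes a bounded constant times $m^{-k}m(m-1)\cdots(m-l+1)$. The expectation is thus a polynomial in $1/m$ with bounded coefficients and no power below $\lceil k/2\rceil$. This proves (b).

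Only quadratic terms contribute to $\beta=\beta^{(1)}$. With all derivatives evaluated at $\xi^\circ$ and $\Omega=H^-\operatorname{Cov}(\nabla\ell)H^-$, they give

$$\mathsf b=H^-\Big\{E\big[(\nabla^2\ell-E\nabla^2\ell)H^-\nabla\ell\big]-\tfrac12\nabla^3\bar F[\Omega]\Big\},\tag{16}$$

$$\beta_j=\Phi_j'\,\mathsf b+\tfrac12\Phi_j''[\Omega].\tag{17}$$

*Part (c).* Let $Z\sim N(0,H^-/n)$, and let $\Gamma$ be the law of $\Phi'(\xi^\circ)Z$. We have $cP\preceq H^-\preceq CP$. For a unit vector $v$, the vector $\Phi_j'^Tv$ involves at most two blocks and has norm between $c$ and $C$. The blocks of $I-P$ vanish under (F) and are $O(1/J)$ under (L). The eigenvalue bounds follow.

Now condition on a sample in $\mathcal E$; norms in the construction below are conditional. Choose a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi(\xi)=\prod_j\chi_0(|\xi_j-\xi_j^*|/\delta)$, and let $X$ have law proportional to $\chi^4\Pi_m$ in the coordinates $\xi$. By Lemma 3,

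$$\|\partial_j\log\chi(X)\|_4^4\le C\delta^{-4}e^{-\sqrt n}.$$

Apply Lemma 4 on $\xi^*+\mathbb V$, with $\sigma$ the law of $\hat\xi+Z$. Since $P\nabla F(\hat\xi)=0$, we have $-n^{-1}\nabla\log h(X)=Pr$, where

$$r=(\bar H_X-H)(X-\hat\xi)-4n^{-1}\nabla\log\chi(X)$$

and $\bar H_X$ averages $\nabla^2F$ between $\hat\xi$ and $X$. Under a single coupling,

$$\|X_j-\hat\xi_j-Z_j\|_\nu\le\sum_l\tau_{jl}\|r_l\|_\nu,\qquad \tau_{jl}=\int_0^\infty|(T_t)_{jl}|\,dt.\tag{18}$$

The $\tau_{jl}$ are deterministic and have bounded row sums. With $\nu=4$, the last bound in (14) gives

$$\max_j\|X_j-\hat\xi_j\|_4\le Cn^{-1/2}+C\delta\max_j\|X_j-\hat\xi_j\|_4,$$

so this maximum is at most $Cn^{-1/2}$. The first bound in (14) and Hölder's inequality then give

$$\|r_j\|_2\le Cn^{-1/2}\Big\{n^{-1/2}+\sum_l|(\Xi_2)_{jl}|+\sum_l\omega(j,l)|\Delta_l|\Big\}.$$

Use (18) with $\nu=2$ and expand $\Phi_j$. We obtain

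$$\|\Phi_j(X)-\hat\eta_j-\Phi_j'(\xi^\circ)Z\|_2\le n^{-1/2}\Upsilon_j.$$

Here $\Upsilon_j$ is a linear combination of $n^{-1/2}$, the $|\Delta_l|$, and the absolute normalized entries of $\Xi_2$, with deterministic nonnegative weights of bounded sum. As a function of the sample, $\Upsilon_j=\mathcal O(m^{-1/2})$.

By Lemma 3, $\Phi(X)$ can be coupled with a draw from $\Pi_m$ so that they differ with probability at most $Ce^{-\sqrt n}$. Each item parameter is bounded, so the cost of this replacement is negligible. Off $\mathcal E$, any coupling has cost at most $C$ per item, which is negligible after averaging over samples. This proves the marginal bound. Summing squares over $j$ and applying Minkowski's inequality in $L^{\nu/2}$ proves the joint bound. ∎

**Remark 2.** In passing from $\xi$ to the reported parameters, we used only that $\Phi_j$ is bounded on the prior support, depends on $(\xi_0,\xi_j)$, has bounded derivatives on $\mathcal B$, and is uniformly nondegenerate in $\xi_j$. Hence Proposition 1 and Theorems 1 and 2 also hold when the 2PL draws are merged in the coordinates $(a_j,b_j/a_j)$, provided $a_j\ge c_0$ on every $\Theta_j$.

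### A.7. Proofs of Theorems 1 and 2

Let $\hat\eta_{(k)}$ be the center in Proposition 1 for subset $k$, and let $\hat\eta_{(0)}$ be the center for the full data. Put

$$\epsilon_k=W_2(\pi_{(k)},\hat\eta_{(k)}+\Gamma),\qquad \epsilon_0=W_2(\pi,\hat\eta_{(0)}+\Gamma).$$

Also put $\bar\epsilon^2=K^{-1}\sum_{k\ge1}\epsilon_k^2$ and $\bar\eta=K^{-1}\sum_{k\ge1}\hat\eta_{(k)}$. By Proposition 1(c), $\|\epsilon_0+\bar\epsilon\|_\nu\le C\sqrt{J/(ns)}$. By (W1), $W_2(\pi_{(k)}^c,\Gamma)\le\epsilon_k$ and $|\tilde\mu-\bar\eta|\le\bar\epsilon$.

We first show that

$$W_2(\tilde\pi^c,\Gamma)\le3\bar\epsilon.\tag{19}$$

For the exact barycenter, (W1) shows that its mean is $\tilde\mu$ and that $\tilde\pi^c$ is the barycenter of the $\pi_{(k)}^c$. Comparison with the candidate $\Gamma$ gives $K^{-1}\sum_kW_2^2(\tilde\pi^c,\pi_{(k)}^c)\le\bar\epsilon^2$. The triangle inequality then gives $W_2(\tilde\pi^c,\Gamma)\le2\bar\epsilon$.

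For LS-WASP, the mean is again $\tilde\mu$. Compare $\tilde\Sigma$ with the covariance of $\Gamma$ within each group of coordinates. Its minimality and (W1)–(W3) give

$$K^{-1}\sum_k\|\tilde\Sigma^{1/2}-\Sigma_{(k)}^{1/2}\|_F^2\le2\bar\epsilon^2.$$

The $k$th summand is the mean squared displacement of a centered draw under the rescaling in (4). Convexity under mixtures gives $W_2(\tilde\pi^c,\Gamma)\le(1+\sqrt2)\bar\epsilon$. This proves (19).

Two translates of $\Gamma$ are at distance equal to the distance between their means. Consequently,

$$\big|W_2(\pi,\tilde\pi)-|\bar\eta-\hat\eta_{(0)}|\big|\le\epsilon_0+4\bar\epsilon.\tag{20}$$

The linear terms of Proposition 1(a) cancel exactly in $\bar\eta-\hat\eta_{(0)}$. The subset remainders are independent and identically distributed, so their average differs from its mean by $\mathcal O(K^{-1/2}s^{-1})=\mathcal O((ns)^{-1/2})$. The full data remainder is $\mathcal O(1/n)$. Hence

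$$\bar\eta-\hat\eta_{(0)}=\sum_{l=1}^{R-1}\beta^{(l)}s^{-l}+\mathcal O\big(s^{-R}+(ns)^{-1/2}\big).\tag{21}$$

Equations (20) and (21), with $R=2$, prove (6) and hence (7).

For Theorem 2, apply (21) and Proposition 1(c) at each subset size $s/r$. This gives

$$\tilde\mu^{[r]}=\hat\eta_{(0)}+\sum_{l=1}^{R-1}\beta^{(l)}(r/s)^l+\mathcal O\big(s^{-R}+(ns)^{-1/2}\big).$$

The weights in (5) sum to one and annihilate $r^l$ for $1\le l<R$. Thus $\tilde\mu_R-\hat\eta_{(0)}=\mathcal O(s^{-R}+(ns)^{-1/2})$. By (19),

$$W_2(\pi,\tilde\pi_R)\le\epsilon_0+|\tilde\mu_R-\hat\eta_{(0)}|+3\bar\epsilon,$$

which proves the bound. If $R\ge1/\kappa$, then $s^{-R}\le1/n\le(ns)^{-1/2}$.

Finally, the $j$th marginal of an itemwise LS-WASP is the LS-WASP of the $j$th marginals. The same argument applies to it, using the marginal bound in Proposition 1(c). ∎

### A.8. Proof of Theorem 3

On $\xi^*+\mathbb V$, the average discrimination is the linear function $aG$. Since $\mathsf b$ and the range of $\Omega$ lie in $\mathbb V$, (17) shows that the average discrimination component of $\beta$ is $a\mathsf b_G$.

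Replace $\xi^\circ$ by $\xi^*$ in (16) and drop the prior. This changes $\mathsf b$ by $O(J/n)$ in $\|\cdot\|_\infty$, by Lemmas 1 and 2 and the identity $H^--(H^*)^-=H^-(H^*-H)(H^*)^-$. Bartlett's identities then give the bias formula of Cox and Snell (1968) in the form

$$\mathsf b=-\tfrac12(H^*)^-\sum_y\nabla\log f(y)\,\operatorname{tr}\{(H^*)^-\nabla^2f(y)\}+o(1),\tag{22}$$

where the derivatives are taken in $\xi$ at $\xi^*$.

The items are exchangeable at $\xi^*$. Hence $(H^*)^-$ has $(0,0)$ block $(H^*_{00})^{-1}$, zero $(0,j)$ blocks, and item blocks

$$(1_{j=l}-1/J)\,\Sigma_J,\qquad \Sigma_J=(H_{11}^*-H_{12}^*)^{-1}.$$

The proof of Lemma 2 gives $H_{00}^*\to D_0=\operatorname{diag}(2,1)$ and $\Sigma_J\to\Sigma_\infty=\operatorname{diag}(1/w_2,1/w_0)$.

The score of block $0$ is $S(y)=E[(\theta^2-1,\theta)^T\mid y]$. Put $k(\theta)=E[S(y)\mid\theta]$. Then $k\to(\theta^2-1,\theta)^T$ in $L^2(N(0,1))$, because

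$$E|S-(\theta^2-1,\theta)^T|^2=\operatorname{tr}(D_0-H_{00}^*)\to0.$$

We now split $\sum_yS(y)\operatorname{tr}\{(H^*)^-\nabla^2f(y)\}$ into its block $0$ part and its item part.

The block $0$ part integrates $k$ against second derivatives of the $N(g,G^2)$ density, so it converges. The limit of its first coordinate is

$$\big(\tfrac12\partial_G^2+\partial_g^2\big)(G^2+g^2-1)=3.$$

For the item part, let $f_\theta$ be the conditional likelihood, viewed as a function of the logits $t_1,\dots,t_J$. At the common logit $t=a\theta$ we have $e_j^2-\psi''(t)=-\tanh(t/2)e_j$. Writing $\partial_t=\sum_j\partial_{t_j}$, it follows that

$$\sum_{j,l}(1_{j=l}-1/J)\,\partial_{t_j}\partial_{t_l}f_\theta=-\tanh(t/2)\,\partial_tf_\theta-J^{-1}\partial_t^2f_\theta.$$

The item part is therefore

$$-E\Big[x^T\Sigma_Jx\Big\{\frac{\tanh(a\theta/2)}ak'(\theta)+\frac{k''(\theta)}{Ja^2}\Big\}\Big].$$

The function $k$ is a polynomial in $\psi'(a\theta)$, so Gaussian integration by parts can move the derivatives off $k$. Its $L^2$ convergence then shows that this part converges, and that the limit of its first coordinate is $-(2/a)E[\theta\tanh(a\theta/2)\,x^T\Sigma_\infty x]$.

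The derivative of $\tanh(a\theta/2)$ is $2a\psi''(a\theta)$. Integration by parts thus gives

$$E[\theta\tanh(a\theta/2)]=2aw_0,\qquad E[\theta^3\tanh(a\theta/2)]=4aw_0+2aw_2.$$

Since $x^T\Sigma_\infty x=\theta^2/w_2+1/w_0$, the limit equals $-8-8w_0/w_2$. By (22),

$$\mathsf b_G\to-\frac14\Big(3-8-\frac{8w_0}{w_2}\Big)=\frac54+\frac{2w_0}{w_2}.$$

This proves the first assertion, and Cauchy–Schwarz gives $|\beta|/\sqrt J\ge B(a)-o(1)$.

The right side of (6) equals $C(\sqrt J/s)(s^{-1}+K^{-1/2})$, so the lower bound follows when $K\to\infty$. Finally, $\sqrt n/s=K/\sqrt n$. If $K=o(n^{1/2})$, then (7) gives $W_2(\pi,\tilde\pi)=o_p(\sqrt{J/n})$. Otherwise $K\ge c\sqrt n$ along a subsequence, and the lower bound excludes that conclusion. ∎
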